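# The price of pooled targeting: sharp nuisance-rate thresholds for the EP-learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient plug-in (EP) learner of van der Laan, Carone and Luedtke updates cross-fitted outcome regressions by one sieve regression, pooled across folds. For a causal contrast with smoothness exponent $\alpha>1/2$, it is known to be oracle-efficient when the outcome regression converges at rate $n^{-b}$ with $b>2\alpha/(2\alpha+1)^2$. The DR-learner needs no such condition. We determine how far the condition can be relaxed for the conditional average treatment effect. Under the hypotheses of the original theorem the threshold cannot be lowered, even in a correctly specified randomized trial with known propensity score. For piecewise polynomials on a uniform grid it can be halved. Below the halved threshold, no sieve satisfying the usual leverage condition guarantees the oracle rate, and we find the best attainable rate up to logarithms. The cause is that pooling undoes cross-fitting: a sieve of dimension $k$ can leave a bias of order $n^{-b}\sqrt{k/n}$. We also find the exact threshold for an update fitted within each fold. It disappears precisely when $\alpha\ge1$.

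## 1 Introduction

### 1.1 Background

Two-stage learners of the conditional average treatment effect (CATE) first estimate nuisance functions and then minimize an estimated risk. The DR-learner matches an oracle that knows the nuisances when these are estimated consistently and the product of their errors is $o_p(n^{-1/2})$ (Kennedy, 2023; Foster and Syrgkanis, 2023). Because of cross-fitting, this holds whichever algorithm produced the estimates. In a randomized trial, any consistent outcome regression will do. However, DR pseudo-outcomes are noisy, and for other contrasts the corresponding loss can be nonconvex.

Van der Laan, Carone and Luedtke (2024), henceforth VCL, proposed the EP-learner to avoid these problems. It adjusts the cross-fitted regressions along a $k$-dimensional sieve and substitutes the result into the risk. VCL proved that the resulting risk estimator is efficient and that its minimizer is oracle-efficient.

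Both results carry a condition with no counterpart for the DR-learner. Suppose the outcome regression has error $n^{-b}$ and the sieve approximates the action space at rate $k^{-\alpha}$. Their first result requires $b\ge1/(4\alpha+2)$, and their second requires $b>2\alpha/(2\alpha+1)^2$. These conditions leave room between a lower limit on $k$, needed for approximation, and the upper limit $k\lesssim n^{2b}$. The upper limit comes from a maximal inequality over the sieve, so it might be an artifact of the proof. To our knowledge, no converse has been given.

### 1.2 Our contributions

We show that the extra conditions describe the estimator itself. Our main contributions are as follows:

1. We prove that, for $b\le1/4$ and a known propensity score, VCL's range of sieve dimensions for efficient risk estimation is sharp at both ends, up to logarithms.
2. We prove that their threshold for oracle efficiency is sharp under their hypotheses.
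3. We halve that threshold for uniform piecewise polynomial sieves, and prove that no stable sieve does better.
4. We find the exact threshold when the update is fitted fold by fold.

The thresholds for oracle efficiency are collected below. Stable and regular sieves are defined in Section 2.2.

| Update and sieve | Threshold for $b$ | At $\alpha=1$ | Necessity | Sufficiency |
|---|---|---|---|---|
| Pooled, worst case allowed by VCL | $b_1=\dfrac{2\alpha}{(2\alpha+1)^2}$ | $2/9$ | Theorem 2 | VCL, Theorem 5 |
| Pooled, best stable sieve | $b_2=\dfrac{\alpha}{(2\alpha+1)^2}$ | $1/9$ | Theorem 3 | Theorem 5 |
| Fold-wise, best regular sieve | $b_3=\dfrac{\alpha(1-\alpha)}{(\alpha+1)(2\alpha+1)}$ | $0$ | Theorem 4 | Theorem 5 |

## 2 Problem setup

### 2.1 Data structure and notation

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with $A$ binary and $Y$ bounded. The outcome regression is $\mu_0$, the propensity score is $\pi_0$, and the CATE is $\tau_0=\mu_0(1,\cdot)-\mu_0(0,\cdot)$. We write $T=2A-1$.

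The sample is split into a fixed number $J\ge2$ of equal folds, and $j(i)$ is the fold of observation $i$. Averages over the sample and over fold $j$ are $P_n$ and $P_{n,j}$. The norms of $L^2(P_0)$ and $L^2(P_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. We identify a function with its vector of sample values when convenient. We write $x_n\ll y_n$ if $x_n/y_n=O(n^{-c})$ for some $c>0$.

Throughout, $\alpha>1/2$, $b\in(0,1/2)$, and
$$\epsilon_n=n^{-b},\qquad \delta_n=n^{-\alpha/(2\alpha+1)}.$$
The estimates $\mu_{n,j}$ and $\pi_{n,j}$ are computed without fold $j$. A *learner with rate $b$* is a procedure for which $\max_j\|\mu_{n,j}-\mu_0\|=O_p(\epsilon_n)$. In VCL's notation $b=\beta/(2\beta+1)$, and $b>b_1$ is their condition $\beta>2\alpha/(4\alpha^2+1)$.

### 2.2 The EP-learner

Define
$$\hat\omega_i=\frac1{\pi_{n,j(i)}(A_i\mid W_i)},\qquad r_i=T_i\{Y_i-\mu_{n,j(i)}(A_i,W_i)\},$$
and $\hat\tau_i=\mu_{n,j(i)}(1,W_i)-\mu_{n,j(i)}(0,W_i)$. A *sieve* is a deterministic sequence of spaces $\mathcal H$ of functions of $w$. Each contains the constants and has dimension $k=k(n)$.

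For the CATE, VCL's Algorithms 2 and 3, with their Method 2, compute
$$g\in\operatorname*{argmin}_{h\in\mathcal H}P_n\{\hat\omega(r-h)^2\},\qquad \mu^*_{n,j}(a,w)=\mu_{n,j}(a,w)+(2a-1)g(w).$$
The pseudo-outcome is $\tau^*=\hat\tau+2g$, and the risk estimator is $R_n^*(\theta)=P_n(\theta^2-2\theta\tau^*)$. The EP-learner $\theta_n^*$ is any minimizer of $R_n^*$ over a convex action space $\mathcal F$. We call this update *pooled*. The *fold-wise* update fits a separate $g$ on each fold. The update is pooled unless we say otherwise.

For a space $V$ with $L^2(P_0)$-orthonormal basis $\varphi=(\varphi_1,\varphi_2,\dots)$, let $\zeta^2(V)=\sup_w|\varphi(w)|^2$. A sieve is *stable* if $\zeta^2(\mathcal H)\log n=o(n)$, the standard condition in series estimation (Belloni et al., 2015). It is *regular* if also $\zeta^2(\mathcal H)\lesssim k$. Under a uniform design, trigonometric, wavelet and uniform spline sieves are regular when $k\log n=o(n)$.

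### 2.3 Statistical goal

The target $\theta_0$ minimizes $R_0(\theta)=P_0(\theta^2-2\theta\tau_0)$ over $\mathcal F$. The DR-learner uses $\hat\chi=\hat\tau+\hat\omega r$ in place of $\tau^*$. With the true nuisances, $\hat\omega$ and $\hat\chi$ become $\omega$ and $\chi_0$, and the minimizer is the oracle learner $\theta_{n,0}$. We call the EP-learner *oracle-efficient* if $\|\theta_n^*-\theta_{n,0}\|=o_p(\delta_n)$.

Theorem 5 of VCL gives oracle efficiency for suitable $k(n)$ when $b>b_1$. With a known propensity score, its other hypotheses are the following.

- **C1.** Strong positivity holds, and $\mu_{n,j}$ and $\mu_{n,j}^*$ are bounded with probability tending to one.
- **C2.** The learner has rate $b$, and $\|\mu^*_{n,j}-\mu_0\|=O_p(\epsilon_n+\sqrt{k\log n/n})$.
- **C3(a,b).** The sieve has a polylogarithmic Lebesgue constant. It approximates $\theta$ and $\theta^2$ in supremum norm at rate $k^{-\alpha}$, uniformly over $\theta\in\mathcal F$.
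- **C4.** $\mathcal F$ is bounded and convex, and its supremum-norm entropy integral up to $x$ is $O(x^{1-1/(2\alpha)})$.
- **C5.** $\|f\|_\infty\lesssim\|f\|^{1-1/(2\alpha)}$ for $f\in\mathcal F-\mathcal F$.
- **C6.** $E\|\theta_{n,0}-\theta_0\|\gtrsim\delta_n$.

We ask for which $b$ some choice of $k(n)$ gives oracle efficiency for every learner with rate $b$. Our lower bounds use one fixed distribution.

**Example 1 (a randomized trial).** Take a periodized, compactly supported orthonormal wavelet basis $\{1\}\cup\{\psi_{li}:l\ge0,\ 1\le i\le2^l\}$ of $L^2[0,1]$, with more than $\alpha$ continuous derivatives. Let $\mathcal W_l$ be the span of level $l$, and $\Delta_l$ the projection onto it. Then $\zeta^2(\mathcal W_l)\lesssim2^l$. For a small constant $c_0>0$, the functions
$$\psi_l[x]=c_02^{-l/2}\sum_ix_i\psi_{li},\qquad x\in[-1,1]^{2^l},$$
are bounded by one. The action space is
$$\mathcal F=\Big\{\theta:\ \Big|\int\theta\Big|\le1,\quad\sum_l2^{l\alpha}\|\Delta_l\theta\|_\infty\le1\Big\}.$$
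This is a ball of the Besov space $B^\alpha_{\infty,1}$, and it lies in a Hölder ball of order $\alpha$. Put
$$\theta_0=\tfrac14\sum_l(l+1)^{-2}2^{-l\alpha}\psi_l[\mathbf 1]\ \in\ \tfrac12\mathcal F.$$
Let $W$ be uniform on $[0,1]$, let $A$ be Bernoulli$(1/3)$, and let $N$ be a random sign, all independent. Set $Y=T\theta_0(W)/2+N$, so that $\tau_0=\theta_0$. The propensity score is known, and $\pi_{n,j}=\pi_0$.

## 3 A limitation of pooled targeting

The normal equations of either update give
$$P_n\{h(\tau^*-\hat\chi)\}=P_n\{h(2-\hat\omega)g\}\qquad\text{for all }h\in\mathcal H.\tag{1}$$
Let $D=\omega-2$. It measures treatment imbalance, and $E(D\mid W)=0$. With a known propensity score, the right side of (1) is $-P_n(Dhg)$. This term would be harmless if $g$ were independent of the treatments.

Informally, the pooled $g$ estimates the average error of all $J$ fitted regressions, and $J-1$ of them were trained on observation $i$. Pooling therefore restores the dependence that cross-fitting removed. A $k$-dimensional error of size $\epsilon_n$ can have empirical covariance $\epsilon_n\sqrt{k/n}$ with $D$. Lemma 3 exhibits a learner for which, as $k\to\infty$,
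$$P_n\tau^*-P_0\tau_0=-\{\tfrac12+o_p(1)\}\,\epsilon_n\sqrt{k/n}+O_p(n^{-1/2}).$$
Even the plug-in estimate of the *average* treatment effect then loses root-$n$ consistency once $k\epsilon_n^2\to\infty$.

A small sieve fails for a different reason. It leaves fine-scale error in $\tau^*$. The risk minimizer spends its smoothness budget fitting that error, and discards coarser features of $\theta_0$. The thresholds below mark where no sieve dimension escapes both effects.

## 4 Sharp guarantees for empirical risk minimization

### 4.1 Efficiency of the EP risk estimator

**Theorem 1 (Lower bound for the EP risk).** *In Example 1, for every stable sieve there is a learner with rate $b$ such that, for a constant $c>0$,*
$$\sup_{\theta\in\mathcal F}|R_n^*(\theta)-R_0(\theta)|\ \ge\ c\,\epsilon_n\big(k^{-\alpha}+\sqrt{k/n}\big)-O_p(n^{-1/2}).$$

Root-$n$ consistency for all such learners therefore requires
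$$n^{1/\{2\alpha(2\beta+1)\}}\lesssim k\lesssim n^{2\beta/(2\beta+1)}.$$
For $\beta\le1/2$, this is the range in Theorem 2 of VCL, up to logarithms. It is empty when $\alpha<1/(4\beta)$, which is exactly when their Condition C3(c) fails.

### 4.2 Lower bounds for the EP-learner

We first show that the published threshold is sharp as stated.

**Theorem 2 (Sharpness of $b_1$).** *There are a correctly specified randomized trial with known propensity score, an action space, and spaces $\mathcal H_k$ of dimension $\asymp k$ with the following property. For every $b<b_1$ there is $c>0$ such that, whenever $k(n)\log n=o(n)$, some learner with rate $b$ satisfies C1, C2, C3(a,b) and C4–C6, and yet*
$$P\big(\|\theta_n^*-\theta_0\|\ge n^c\delta_n\big)\to1.$$

That construction concentrates basis functions on rare subgroups, and a better sieve avoids part of the loss. The next theorem limits the gain. Define
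$$\rho_n=\big(\epsilon_n^{2\alpha+1}n^{-\alpha}\big)^{1/(2\alpha+2)}.$$
Then $\rho_n\gg\delta_n$ exactly when $b<b_2$.

**Theorem 3 (Lower bound for every stable sieve).** *Consider Example 1 with $b<b_2$.*

*(a) For every stable sieve there is a learner with rate $b$ such that*
$$P\big(\|\theta_n^*-\theta_0\|>\rho_n/\log^4n\big)\to1.$$

*(b) There is one bounded learner with rate $b$ for which, with probability tending to one, this inequality holds simultaneously for all wavelet sieves $\mathcal V_q=\operatorname{span}(1,\mathcal W_0,\dots,\mathcal W_{q-1})$ with $2^q\le n/\log^2n$.*

By part (b), no data-driven choice among these sieves restores the oracle rate. This includes cross-validation.

The learners in Theorems 1 and 3(a) can be taken bounded when the sieve is regular. For stable sieves that are not regular, we claim only their $L^2$ rate.

The fold-wise update removes the dependence between folds. A smaller bias of order $\epsilon_nk/n$ remains, and a constant error in the outcome regression is enough to produce it. Define
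$$\rho_n'=\big(\epsilon_n^{\alpha+1}n^{-\alpha}\big)^{1/(\alpha+2)}.$$
Then $\rho_n'\gg\delta_n$ exactly when $b<b_3$, which requires $\alpha<1$.

**Theorem 4 (Lower bound without pooling).** *In Example 1 with $b<b_3$, for every regular sieve there is a bounded, nonrandom learner with rate $b$ such that both the pooled and the fold-wise EP-learner satisfy*
$$P\big(\|\theta_n^*-\theta_0\|>\rho_n'/\log^4n\big)\to1.$$

### 4.3 Matching upper bounds

The upper bounds allow an estimated propensity score and a misspecified action space. For $k\in\{1,2^d,4^d,\dots\}$, let $\mathcal P_k$ consist of the functions that are polynomials of at most a fixed degree on each of the $k$ equal dyadic cubes of $[0,1]^d$. We use the following conditions.

- **B1** *(boundedness).* $W$ has a density on $[0,1]^d$ that is bounded away from zero and infinity. Both $\pi_0$ and $\pi_{n,j}$ are bounded away from zero and one.
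- **B2** *(product rate).* The learner has rate $b$, and $\max_j\|\pi_{n,j}-\pi_0\|=O_p(n^{-b'})$ with $b+b'>1/2$.
- **B3** *(smooth action space).* $\mathcal F$ is convex and compact in supremum norm, and $\sup_{\theta\in\mathcal F}\inf_{h\in\mathcal P_k}\|\theta-h\|_\infty\lesssim k^{-\alpha}$.

With a large enough degree, B3 holds for Hölder balls of order $\alpha d$ and for Example 1.

**Theorem 5 (Improved oracle efficiency).** *Assume B1–B3. Let $\mathcal H=\mathcal P_k$, where $k/n^{1/(2\alpha+1)}\to\infty$ and $t_n=\sqrt{k\log n/n}\to0$. Then*
$$\|\theta_n^*-\theta_{n,0}\|=O_p\Big(\sqrt{(\epsilon_n+t_n)k^{-\alpha}}+\Lambda_n\Big)+o_p(\delta_n),$$
*where $\Lambda_n=(\epsilon_n+n^{-b'}+t_n)t_n$ for the pooled update and $\Lambda_n=\epsilon_nt_n^2$ for the fold-wise update. Consequently, for suitable $k(n)$:*

*(a) the pooled EP-learner is oracle-efficient if $b>b_2$;*

*(b) it is within $O_p(\rho_n\sqrt{\log n})$ of the oracle learner if $b<b_2$;*

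*(c) the fold-wise EP-learner is oracle-efficient if $b>b_3$.*

For $\alpha=1$, an outcome regression rate faster than $n^{-1/9}$ thus suffices, in place of $n^{-2/9}$. For slower regressions, the best guarantee for the pooled EP-learner is $n^{-(1+3b)/4}$ up to logarithms. The DR-learner still attains $n^{-1/3}$. Theorem 5 also drops VCL's requirement that the propensity score converge faster than $n^{-1/4}$.

### 4.4 Discussion and related literature

The closest work is VCL, whose decomposition of the risk error we refine in proving Theorem 5. Pooled targeting goes back to cross-validated TMLE (Zheng and van der Laan, 2011), where the update has fixed dimension and the bias above is negligible. Qiu (2024) and Karim and Fu (2026) compare targeting and sample-splitting schemes for scalar parameters. Vansteelandt and Morzywołek (2023) use a related sieve update with a different form of cross-fitting.

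Biases of order $k/n$ from fitting many regressors are well known (Newey and Robins, 2018; Cattaneo et al., 2019; Lei and Ding, 2021). The large-sieve half of Theorem 4 is of that type. The bias $\epsilon_n\sqrt{k/n}$ arises differently, and it exceeds $k/n$ whenever $k<n\epsilon_n^2$. Jiang et al. (2022) found that dependence between folds changes the variance of augmented inverse probability weighting in high dimensions.

Minimax bounds for the CATE (Kennedy et al., 2024; Liu and Neykov, 2026) and structure-agnostic bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024) apply to all estimators. They cannot yield our thresholds, because the DR-learner succeeds in our examples.

Like the overfitting example of Chernozhukov et al. (2018), our learners are constructed to fail. They identify what follows from an $L^2$ rate alone, and we do not claim that common software attains these bounds. For convenience, we write each learner as $\mu_0$ plus a perturbation that uses at most the training covariates and treatments. Since $\tau^*$ is affine in the fitted regressions, the perturbation can instead be added to and subtracted from any learner with rate $b$. One of the two results then obeys the bound of Theorem 1 with probability at least $1/2-o(1)$.

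## 5 Conclusion

The extra rate condition for EP-learning is necessary, and its exact form depends on the sieve and on how the update is fitted. When $\alpha\ge1$, fitting the update within folds removes it.

For the CATE there is another remedy, if one gives up solving the weighted score equations exactly. Take $g$ to be the unweighted least squares fit of $\hat\omega r/2$ on the sieve. The left side of (1) then vanishes, and the proof of Theorem 5 applies with $\Lambda_n=0$. The original update has this form when $\pi_{n,j}\equiv1/2$, which is why Example 1 uses unequal allocation.

We have not settled equality at the thresholds, or the logarithmic factors. We have also not treated VCL's logistic update or other contrasts.

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series. *J. Econometrics* 186.

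Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51.

Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator. arXiv:2205.10198.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Karim, M. E. and Fu, R. (2026). When sample-splitting choices matter in TMLE and AIPW. arXiv:2610.16192.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

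Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer.

Qiu, H. (2024). Non-plug-in estimators could outperform plug-in estimators. arXiv:2408.10091.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

van der Laan, L., Carone, M. and Luedtke, A. (2024). Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972.

Vansteelandt, S. and Morzywołek, P. (2023). Orthogonal prediction of counterfactual outcomes. arXiv:2311.09423.

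Zheng, W. and van der Laan, M. J. (2011). Cross-validated targeted minimum-loss-based estimation. In *Targeted Learning*. Springer.

## Appendix A Preliminaries for proofs

### A.1 Notation and conventions

Put
$$\xi_i=T_i\{Y_i-\mu_0(A_i,W_i)\},\qquad e_j(a,w)=(2a-1)(\mu_0-\mu_{n,j})(a,w),$$
and let $e$ be the vector with entries $e_{j(i)}(A_i,W_i)$. We specify a learner by specifying $e_j$.

Let $Q$ be the projection of $\mathbb R^n$ performed by the update, so that $g=Q(\xi+e)$. It is self-adjoint and contractive for the inner product $P_n(\hat\omega xy)$. Write $U=\tau^*-\tau_0$, and note that $\chi_0=\tau_0+\omega\xi$. If each $e_j$ depends only on $w$, then
$$U=2Q\xi-2(I-Q)e.\tag{2}$$

In Example 1 we have $\omega\in\{3/2,3\}$, $|D|\le1$, $ED^2=1/2$ and $\omega T=3D$. The $\xi_i$ are independent signs, independent of all covariates and treatments. Since $Q$ has Euclidean operator norm at most $\sqrt2$, every fixed function $x$ of $w$ satisfies
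$$E\{P_n(xQ\xi)\}^2\le2\|x\|^2/n.\tag{3}$$

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Suppose $\zeta^2(V),\zeta^2(V')\le s$ with $s\log n=o(n)$, and let $X$ be a bounded function of $O$. With probability $1-O(1/n)$, for all folds $j$, all $h\in V$ and all $h'\in V'$,
$$|(P_{n,j}-P_0)(Xhh')|\lesssim\sqrt{s\log n/n}\;\|h\|\,\|h'\|.\tag{4}$$
Indeed, the matrices $X\varphi\varphi'^\top$ have norm and variance $O(s)$. In particular, empirical and population norms are equivalent on a stable sieve.

Under B1 and B3, let $\Pi_k$ be the $L^2(P_0)$ projection onto $\mathcal P_k$. Equivalence of norms for polynomials on a cube gives $\zeta^2(\mathcal P_k)\lesssim k$ and $\|\Pi_kf\|_\infty\lesssim\|f\|_\infty$. Hence $\|f-\Pi_kf\|_\infty\lesssim k^{-\alpha}$ for $f\in\mathcal F-\mathcal F$. If $k\log n=o(n)$, then (4) gives, with probability $1-O(1/n)$ and for all such $f$,
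$$\|f\|_n\le2\|f\|+Ck^{-\alpha},\qquad\|f\|\le2\|f\|_n+Ck^{-\alpha}.\tag{5}$$
Fix $k_0\asymp n^{1/(2\alpha+1)}$, so that $k_0^{-\alpha}\asymp\sqrt{k_0/n}\asymp\delta_n$. Since $\|f\|_\infty\lesssim k_0^{1/2}\|f\|+k_0^{-\alpha}$,
$$n^{-1/2}\|f\|_\infty\lesssim\delta_n\|f\|+\delta_n^2.\tag{6}$$

### A.2 Supporting lemmas

**Lemma 1.** *Assume B1 and B3. Let $L$ be a random linear functional, continuous under uniform convergence, and let $\|L\|_k$ be its norm on $(\mathcal P_k,\|\cdot\|)$. Suppose $E\|L\|_k^2\le\sigma^2k/n$ for all $k$. For each $k_1$ there is $X\ge0$ with $EX\lesssim1$ such that, for all $f\in\mathcal F-\mathcal F$,*
$$|L(\Pi_{k_1}f)|\le\sigma X\sqrt{k_1/n}\,\|f\|,\qquad|L(f-\Pi_{k_1}f)|\le\sigma X\sqrt{k_1/n}\;k_1^{-\alpha}.$$

*Proof.* The first bound is immediate. For the second, write
$$f-\Pi_{k_1}f=\sum_{k>k_1}(\Pi_k-\Pi_{k/2^d})f.$$
The $k$th term lies in $\mathcal P_k$ and has norm $O(k^{-\alpha})$. The sum runs over a geometric sequence and $\alpha>1/2$, so $\sum_{k>k_1}k^{-\alpha}E\|L\|_k\lesssim\sigma k_1^{1/2-\alpha}n^{-1/2}$. ∎

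**Lemma 2.** *In Example 1, $E\|\theta_{n,0}-\theta_0\|\asymp\delta_n$.*

*Proof.* Let $L(f)=P_n(\omega\xi f)$. The function $\hat f=\theta_{n,0}-\theta_0$ maximizes $L(f)-\|f\|_n^2/2$ over $\mathcal F-\theta_0$, so $\|\hat f\|_n^2\le2L(\hat f)$. Lemma 1 and (5), both at $k_0$, give $\|\hat f\|\lesssim(1+X)\delta_n$ outside an event of probability $O(1/n)$. This proves the upper bound.

For the lower bound, take $2^l=k_0$ and $u=\psi_l[x]$ with $x_i=\operatorname{sign}L(\psi_{li})$. Each $L(\psi_{li})$ has second moment $\asymp n^{-1}$ and fourth moment $O(n^{-2})$. Hence $EL(u)\gtrsim\delta_n$ and $EL(u)^2\lesssim\delta_n^2$. By the Paley–Zygmund inequality, $L(u)\gtrsim\delta_n$ with probability bounded away from zero.

On that event, comparing $\hat f$ with a small constant multiple of $2^{-l\alpha}u$ gives $L(\hat f)\gtrsim\delta_n^2$. Lemma 1 with $k_1=Mk_0$ gives
$$L(\hat f)\lesssim X\big(M^{1/2}\delta_n\|\hat f\|+M^{1/2-\alpha}\delta_n^2\big).$$
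Apply Markov's inequality to $X$ and take $M$ to be a large constant. Then $\|\hat f\|\gtrsim\delta_n$ with probability bounded away from zero. ∎

## Appendix B Statement and proofs of technical lemmas

This appendix concerns Example 1. Lemma 3 uses neither the law of $W$ nor the choice of $\theta_0$.

**Lemma 3 (Bias from pooling).** *Let $S$ be a set with $1_S\mathcal H\subset\mathcal H$, and put $k_S=\dim(1_S\mathcal H)$. Let $V\subset1_S\mathcal H$ have dimension $K\to\infty$ and orthonormal basis $\varphi$. Suppose $k_S\zeta^2(V)=o(nK)$. Define*
$$e_j(w)=\epsilon_n\sqrt{n/K}\;\varphi(w)^\top\frac1{J-1}\sum_{j'\ne j}P_{n,j'}(D\varphi).\tag{7}$$
*This learner has rate $b$, and under the pooled update*
$$P_n(1_SU)=-\{\tfrac12+o_p(1)\}\,\epsilon_n\sqrt{K/n}+O_p(n^{-1/2}).$$
*If $\epsilon_n\zeta(V)K^{-1/2}\log n\to0$, the same holds after clipping $e_j$ to $[-1,1]$.*

*Proof.* The function $e_j$ does not use fold $j$, and $E\|e_j\|^2=\epsilon_n^2/\{2(1-1/J)\}\le\epsilon_n^2$. Since $k_S\ge K$, we also have $\zeta^2(V)=o(n)$.

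The projection $Q$ commutes with multiplication by $1_S$, so $B=(I-Q)e$ is supported on $S$. Because $P_n(\omega B)=0$, we have $-2P_nB=P_n(DB)$. Let $z=Q(1_SD/\omega)$. Self-adjointness gives $P_n(DQe)=P_n(\omega ze)$, and
$$P_n(\omega zh)=P_n(Dh)\qquad\text{for }h\in1_S\mathcal H.$$
Apply this identity to $\bar e=J^{-1}\sum_je_j$. With (2), we obtain
$$P_n(1_SU)=2P_n(1_SQ\xi)+P_n(De)-P_n(D\bar e)-\frac1J\sum_j(P_{n,j}-P_n)(\omega ze_j).\tag{8}$$

The first term is $O_p(n^{-1/2})$ by (3). The second is $O_p(\epsilon_nn^{-1/2})$, as is seen by conditioning on each training set.

For the third, let $Z=P_n(D\varphi)$, so that $P_n(D\bar e)=\epsilon_n\sqrt{n/K}\,|Z|^2$. We have $E|Z|^2=K/(2n)$. Separating the diagonal and off-diagonal terms of $|Z|^2$ gives
$$\operatorname{Var}|Z|^2\lesssim K\zeta^2(V)/n^3+K/n^2.$$
Therefore
$$|Z|^2=\{\tfrac12+o_p(1)\}K/n.\tag{9}$$

For the fourth, note that
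$$P_n(\omega z^2)=\sup_{h\in1_S\mathcal H}\frac{\{P_n(Dh)\}^2}{P_n(\omega h^2)}.$$
This is at most the squared empirical norm of the unweighted projection of $D$ onto $1_S\mathcal H$. Conditioning on the covariates gives $EP_n(\omega z^2)\le k_S/n$.

The regression defining $z$ treats the observations symmetrically. Given the empirical distribution, each fold is a simple random subsample. Hence
$$E|(P_{n,j}-P_n)(\omega z\varphi)|^2\le\frac JnEP_n(\omega^2z^2|\varphi|^2)\le\frac{3Jk_S\zeta^2(V)}{n^2}=o(K/n).\tag{10}$$
The coefficient vector of $e_j$ has length $O_p(\epsilon_n)$. By Cauchy–Schwarz, the fourth term of (8) is $o_p(\epsilon_n\sqrt{K/n})$.

Finally, given $W_i$, the variable $e_{j(i)}(W_i)$ is a sum of independent centered terms. Its standard deviation, and the size of each term, are $O(\epsilon_n\zeta(V)K^{-1/2})$. Bernstein's inequality and a union bound give
$$\max_i|e_{j(i)}(W_i)|=O_p\big(\epsilon_n\zeta(V)K^{-1/2}\log n\big).$$
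With probability tending to one, clipping therefore changes no value used by the algorithm. ∎

**Lemma 4 (An error that the sieve misses).** *Let $\mathcal H$ be stable and let $2^m\ge2k$. There is $\psi\in\mathcal W_m$, orthogonal to $\mathcal H$, with $\|\psi\|_\infty\le1$ and $\|\psi\|^2\ge c_0^2/2$. Under either update, $\|Q\psi\|_n=O_p(\sqrt{k/n})$. For the learner $e_j=-\epsilon_n\psi$, with probability tending to one,*
$$P_n(\psi U)\ge c_0^2\epsilon_n/2.$$

*Proof.* We use an argument that is classical in the theory of widths (Pinkus, 1985). Consider the polytope of those $x\in[-1,1]^{2^m}$ for which $\psi_m[x]\perp\mathcal H$. An extreme point has at most $k$ coordinates in $(-1,1)$, since otherwise these coordinates could be perturbed in two opposite directions. Take $\psi=\psi_m[x]$ at an extreme point.

For an orthonormal basis $\varphi$ of $\mathcal H$, we have $P_0(\omega\psi\varphi)=0$, and so $E|P_{n,j}(\omega\psi\varphi)|^2\lesssim k/n$. By (4), the weighted Gram matrices have eigenvalues bounded away from zero. This bounds $Q\psi$. By (2) and (3),
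$$P_n(\psi U)=2\epsilon_n\{\|\psi\|^2+o_p(1)\}+O_p(n^{-1/2}).\qquad∎$$

**Lemma 5 (Consequences of an accurate minimizer).** *Let $\delta_n\ll\rho\ll1$, and choose $l$ with $2^{-l\alpha}\asymp\rho/\log n$. Put*
$$[x]_l=\sup\{P_n(ux):u\in\mathcal W_l,\ \|u\|_\infty\le1\}.$$
*There is an event depending only on the covariates, with probability tending to one, on which the following holds for every value of $U$. If $\|\theta_n^*-\theta_0\|\le\rho/\log^4n$, then*

*(i) $|P_nU|\le\rho/\log n$;*

*(ii) for every $m$ and every $\psi\in\mathcal W_m$ with $\|\psi\|_\infty\le1$,*
$$P_n(\psi U)\le\rho+C\,2^{m\alpha}\rho\,(\rho+[U]_l)/\log n.$$

*Proof.* Let $f=\theta_n^*-\theta_0$, and work on the event (5) at $k_0$. For large $n$, $\|f\|_n\le\rho/\log n$. Since $|\int\theta_n^*|<1$, we may add a small constant of either sign to $\theta_n^*$ without leaving $\mathcal F$. Thus $P_n(U-f)=0$, which gives (i).

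Next, $\|\Delta_l\theta_0\|\gtrsim\rho/\log^3n$, so $\Delta_l\theta_n^*\ne0$. Let $u=\Delta_l\theta_n^*/\|\Delta_l\theta_n^*\|_\infty$. For small $t>0$,
$$\theta_n^*+t\,(2^{-m\alpha}\psi-2^{-l\alpha}u)\in\mathcal F.$$
Indeed, subtracting $t2^{-l\alpha}u$ lowers the sum defining $\mathcal F$ by $t$, and adding $t2^{-m\alpha}\psi$ raises it by at most $t$. First-order optimality gives
$$2^{-m\alpha}P_n\{\psi(U-f)\}\le2^{-l\alpha}P_n\{u(U-f)\},$$
and (ii) follows. ∎

**Lemma 6 (Small sieves).** *Let $k\le K$ and $\rho=(\epsilon_nK^{-\alpha})^{1/2}$, with $\delta_n\ll\rho\ll\epsilon_n$. Assume one of the following:*

*(a) the sieve is stable and $\epsilon_n\sqrt{K/n}\lesssim\rho$;*

*(b) the sieve is regular and $\epsilon_nK/n\lesssim\rho$.*

*Then there is a bounded, nonrandom learner with rate $b$ such that, under either update, $P(\|\theta_n^*-\theta_0\|>\rho/\log^4n)\to1$.*

*Proof.* Choose $m$ with $2K\le2^m<4K$, and use the learner of Lemma 4. Then $2^{m\alpha}\rho^2\asymp\epsilon_n$. It suffices to prove that $[U]_l=o_p(\rho\log n)$. In that case the right side of Lemma 5(ii) is $o_p(\epsilon_n)$, which contradicts Lemma 4.

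For large $n$ we have $l<m$ and $2^l\le k_0$. Also $[x]_l^2\le\sum_i\{P_n(x\psi_{li})\}^2$. By (3), and because $\psi\perp\mathcal W_l$, both $[Q\xi]_l$ and $[\psi]_l$ are $O_p(\sqrt{2^l/n})=O_p(\delta_n)$. By (2), it remains to bound $\epsilon_n[Q\psi]_l$. In case (a) this is at most $\epsilon_n\|Q\psi\|_n=O_p(\rho)$.

In case (b), let $P'$ be the average over the data used in one sieve regression, either a fold or the whole sample. Let $v\in\mathcal H$ be the fit of $\psi$ in that regression, so that $\|v\|=O_p(\sqrt{K/n})$. Let $\Pi$ be the population projection onto $\mathcal H$. Then
$$2P_0(uv)=P_0(\omega v\Pi u),\qquad P'(\omega v\Pi u)=P'(\omega\psi\Pi u).$$
Two applications of (4) with $s\asymp K$ give, uniformly over $u\in\mathcal W_l$ with $\|u\|\le1$,
$$2P'(uv)=P'(\omega\psi\Pi u)+O_p(K\sqrt{\log n}/n).$$
The first term on the right is centered, since $\psi\perp\mathcal H$. Summing its variances over a basis of $\mathcal W_l$ shows that its supremum is $O_p(\sqrt{2^l/n})$. Hence $\epsilon_n[Q\psi]_l=O_p(\rho\sqrt{\log n})$. ∎

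## Appendix C Proofs of main results

Where a proof distinguishes small and large $k(n)$, the learner is chosen accordingly for each $n$.

### C.1 Proof of Theorem 1

For any deterministic sequence $\theta\in\mathcal F$,
$$R_n^*(\theta)-R_0(\theta)=-2P_n(\theta U)+O_p(n^{-1/2}).$$
If $k\le n^{1/(2\alpha+1)}$, then $k^{-\alpha}\ge\sqrt{k/n}$. Use Lemma 4 with $2k\le2^m<4k$, and take $\theta=2^{-m\alpha}\psi$. Otherwise use Lemma 3 with $S=[0,1]$ and $V=\mathcal H$, and take $\theta=1$. ∎

### C.2 Proof of Theorem 2

**Construction.** Extend Example 1 by taking $W$ uniform on $[-1,1]$ and setting $\theta_0=0$ on $[-1,0)$. Let $S_m=[-2^{1-m},-2^{-m})$ for $m\ge1$. The action space consists of the functions that belong to the earlier $\mathcal F$ on $[0,1]$ and are constant on each $S_m$, with absolute value at most $2^{-m(\alpha-1/2)}$ there.

For dyadic $k$, let $M_k=\lceil\frac{2\alpha}{2\alpha-1}\log_2k\rceil$. The space $\mathcal H_k$ is the direct sum of:

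- $\mathcal P_k$ on $[0,1]$, with degree $\lfloor\alpha\rfloor$;
- step functions on $\lceil k/m^2\rceil$ equal cells of $S_m$, for each $m\le M_k$;
- constants on the rest of $[-1,0)$.

For other $k$, round down to a power of two. The dimension is $\asymp k$. We set $g=0$ on empty cells. Both the update and the risk minimization separate over $[0,1]$ and the sets $S_m$ with $m\le M_k$.

A learner with a faster rate also has any slower one. Since $b_1>1/(4\alpha+2)$, we may therefore assume $1/(4\alpha+2)<b<b_1$. Fix a small $\eta>0$ and put $K=n^{2b+\eta}$.

**Small sieves.** Suppose $k\le K$. Let $\rho^2=\epsilon_nK^{-\alpha}=n^{-b(2\alpha+1)-\alpha\eta}$. For small $\eta$ we have $\delta_n\ll\rho\ll\epsilon_n$ and $\epsilon_n\sqrt{K/n}=n^{(\eta-1)/2}\ll\rho$. Condition on which observations fall in $[0,1]$, and apply Lemma 6(a) to them. Their number is $\asymp n$ with probability tending to one. The folds play no role, because that learner is nonrandom.

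**Large sieves.** Suppose $k>K$. Let $v=2^{-m}$ be the smallest dyadic number that is at least
$$\max\{n^{-1/(2\alpha+1)+\eta/2},\ k/n\}.$$
Then $m\to\infty$. Moreover $2^m\le n^{1/(2\alpha+1)}\le k$, so $m\le M_k$.

Take $S=S_m$ and $V=1_S\mathcal H_k$. This space has dimension $K_V=\lceil k/m^2\rceil\to\infty$, and $\zeta^2(V)\asymp K_V/v=O(n/m^2)$. Also $\epsilon_nv^{-1/2}\log n\to0$, because $b>1/(4\alpha+2)$. Lemma 3 therefore applies with clipping. Since $\epsilon_n^2K_V\to\infty$, it gives
$$|P_n(1_SU)|\gtrsim\epsilon_n\sqrt{K_V/n}$$
with probability tending to one.

On $S$, the EP-learner equals $P_n(1_SU)/P_n1_S$, clipped at $\pm v^{\alpha-1/2}$. With probability tending to one, $P_n1_S\asymp v$, and hence
$$\|\theta_n^*-\theta_0\|\gtrsim\min\Big\{v^\alpha,\ \frac{\epsilon_n}m\sqrt{\frac k{nv}}\Big\}\gtrsim\min\Big\{\delta_nn^{\alpha\eta/2},\ \frac{\delta_nn^{\eta/4}}{\log n},\ \frac{\epsilon_n}{\log n}\Big\}\gg\delta_n.$$

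**Verification of the conditions.** Both learners are bounded. On a step cell, $g$ is a weighted mean of bounded residuals. On a polynomial cell, (4) and equivalence of norms give $\|g\|_\infty\lesssim\max_i|r_i|$. This proves C1.

Cells with probability below $C\log n/n$ have total probability $O(k\log n/n)$. On the other cells, empirical and population norms are equivalent, by (4) and Chernoff's bound. Since $\|g\|_n\lesssim\|e\|_n+\|Q\xi\|_n=O_p(\epsilon_n+\sqrt{k/n})$, C2 follows.

Projection onto $\mathcal H_k$ acts cell by cell, so its Lebesgue constant is bounded. On $[0,1]$, both $\theta$ and $\theta^2$ lie in a fixed Hölder ball of order $\alpha$. On $[-1,0)$, the approximation error is at most $2^{-M_k(\alpha-1/2)}\lesssim k^{-\alpha}$. This proves C3(a,b).

At radius $x$, the two parts of the action space have entropies $O(x^{-1/\alpha})$ and $O(\log^2(1/x))$. This gives C4.

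On $[0,1]$, optimizing the bound $\|f\|_\infty\lesssim k^{1/2}\|f\|+k^{-\alpha}$ over $k$ gives the exponent $2\alpha/(2\alpha+1)$, which exceeds $1-1/(2\alpha)$. If $f\in\mathcal F-\mathcal F$ has absolute value $x$ on $S_m$, then $\|f\|\gtrsim x2^{-m/2}\gtrsim x^{2\alpha/(2\alpha-1)}$. This gives C5.

The step part contributes $O(\sum_m\min\{n^{-1},2^{-2m\alpha}\})=O(\log n/n)$ to the oracle's mean squared error. Lemma 2 then gives $E\|\theta_{n,0}-\theta_0\|\asymp\delta_n$, which includes C6. ∎

### C.3 Proof of Theorem 3

Let $K=(n/\epsilon_n)^{1/(\alpha+1)}$. Then
$$\rho_n=\epsilon_n\sqrt{K/n}=(\epsilon_nK^{-\alpha})^{1/2},\qquad\delta_n\ll\rho_n\ll\epsilon_n.$$

**Part (a).** If $k\le K$, apply Lemma 6(a). If $k>K$, Lemma 3 with $V=\mathcal H$ gives $|P_nU|\gtrsim\rho_n$ with probability tending to one. Lemma 5(i) then gives the claim.

**Part (b).** Choose $m$ with $2^m\asymp K$, and let $\psi=\psi_m[\mathbf 1]$. Let $e_j^\circ$ be the learner (7) with $V=\mathcal W_m$, and put $e_j=e_j^\circ-\epsilon_n\psi$. As in Lemma 3, clipping $e_j^\circ$ makes the learner bounded and, with probability tending to one, changes no value used.

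Suppose $q>m$. Then $\mathcal W_m\subset\mathcal V_q$, so $(I-Q)\psi=0$ and (8) holds with $e^\circ$. Only its first and fourth terms depend on $q$. Summing (3) over $q$ shows that the first is uniformly $O_p(\sqrt{\log n/n})$. The bounds (10) sum to $O(K/(n\log^2n))$, so the fourth is uniformly $o_p(\rho_n)$. With probability tending to one, $|P_nU|\gtrsim\rho_n$ for all these $q$, and conclusion (i) of Lemma 5 fails.

Suppose $q\le m$. Then each $e_j$ is orthogonal to $\mathcal V_m$, which contains $\mathcal W_l$ for the level $l$ of Lemma 5. Conditioning on each training set, and using $\zeta^2(\mathcal V_m)\lesssim K$, gives
$$[e]_l=O_p(\epsilon_n\delta_n),\qquad\|Qe\|_n=O_p(\epsilon_n\sqrt{K/n})\quad\text{for }q=m.$$
Weighted norms of projections increase along nested spaces, so the second bound is uniform over $q\le m$. Summing (3) over $q$ gives, uniformly,
$$[Q\xi]_l=O_p(\delta_n\sqrt{\log n}),\qquad P_n(\psi Q\xi)=o_p(\epsilon_n).$$

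Finally, $P_0(\psi e_j^\circ)$ is $\epsilon_n\sqrt{n/2^m}$ times a training average of $D\psi$. It is therefore $O_p(\epsilon_nK^{-1/2})$, and so $P_n(\psi e)=-\{c_0^2+o_p(1)\}\epsilon_n$. By (2), uniformly over $q\le m$,
$$[U]_l=O_p(\rho_n),\qquad P_n(\psi U)=\{2c_0^2+o_p(1)\}\epsilon_n.$$
Since $2^{m\alpha}\rho_n^2\asymp\epsilon_n$, conclusion (ii) of Lemma 5 fails for all these $q$. ∎

### C.4 Proof of Theorem 4

Let $K=(n^2/\epsilon_n)^{1/(\alpha+2)}$. Then
$$\rho_n'=\epsilon_nK/n=(\epsilon_nK^{-\alpha})^{1/2},\qquad\delta_n\ll\rho_n'\ll\epsilon_n.$$
If $k\le K$, apply Lemma 6(b).

If $k>K$, take $\mu_{n,j}=\mu_0-\epsilon_n$. Then $\hat\tau=\tau_0$ and $e=\epsilon_nT=3\epsilon_nD/\omega$. Hence $U=2Q\xi+6\epsilon_nz$, where $z=Q(D/\omega)$. Under either update,
$$P_n(\omega z)=P_nD,\qquad P_n(Dz)=P_n(\omega z^2).$$
Subtracting gives $2P_nz=P_nD-P_n(\omega z^2)$.

Let $\varphi$ be an orthonormal basis of $\mathcal H$. Put $Z=P_n(D\varphi)$ and $h=\varphi^\top Z$. By Cauchy–Schwarz, (4) and (9), with probability tending to one,
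$$P_n(\omega z^2)\ge\frac{\{P_n(Dh)\}^2}{P_n(\omega h^2)}\gtrsim|Z|^2\gtrsim k/n.$$
Thus $|P_nU|\ge c\epsilon_nk/n-O_p(n^{-1/2})$, and Lemma 5(i) gives the claim. ∎

### C.5 Proof of Theorem 5

Let $f=\theta_n^*-\theta_{n,0}$ and $h=\Pi_kf$. Adding the first-order conditions of the two minimizers gives $\|f\|_n^2\le P_n\{f(\tau^*-\chi_0)\}$. By (1),
$$\|f\|_n^2\le P_n\{(f-h)U\}-P_n\{(f-h)\omega\xi\}+P_n\{h(\hat\chi-\chi_0)\}+P_n\{h(2-\hat\omega)g\}.\tag{11}$$
Call a term *negligible* if it is bounded by $o_p(1)(\delta_n\|f\|+\delta_n^2)$, uniformly over $f\in\mathcal F-\mathcal F$.

**The first two terms.** Contraction gives $\|Qe\|_n=O_p(\epsilon_n)$. Use an orthonormal basis of $\mathcal P_k$ whose elements are each supported on one cube. Bernstein's inequality, applied conditionally on each training set, gives
$$\max_{i,j}|P_{n,j}(\hat\omega\xi\varphi_i)|=O_p(\sqrt{\log n/n}).$$
The weighted Gram matrices are block diagonal with blocks of bounded size, and by (4) their eigenvalues are bounded away from zero. Hence $\|Q\xi\|_\infty=O_p(t_n)$ and $\|U\|_n=O_p(\epsilon_n+t_n)$.

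The first term of (11) is therefore $O_p\{(\epsilon_n+t_n)k^{-\alpha}\}$. By Lemma 1, the second is $O_p(t_nk^{-\alpha})$.

**The third term.** On fold $j$, the function $\hat\chi-\chi_0$ has $L^2(P_0)$ norm $o_p(1)$. Given the training set and $W=w$, its mean is
$$\sum_a\Big\{\frac{\pi_0(a\mid w)}{\pi_{n,j}(a\mid w)}-1\Big\}e_j(a,w).$$
This has $L^1$ norm $o_p(n^{-1/2})$ by B2, so its contribution is negligible by (6). The centered part is negligible by Lemma 1 at $k_0$, applied conditionally with $\sigma=o_p(1)$. The same argument with $f$ in place of $h$ shows that the DR-learner is oracle-efficient.

**The fourth term, pooled update.** Write it as
$$-P_n(Dhg)+P_n\{h(\omega-\hat\omega)Qe\}+P_n\{h(\omega-\hat\omega)Q\xi\}.$$
By (4), the first piece is $O_p\{t_n(\epsilon_n+t_n)\}\|f\|$. The second is $O_p(n^{-b-b'})\|h\|_\infty$, which is negligible by (6). The third is $O_p(n^{-b'}t_n)\|f\|$, by the supremum bound on $Q\xi$.

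**The fourth term, fold-wise update.** Fix a fold $j$ and condition on its training set. As before, $P_{n,j}\{h(\omega-\hat\omega)Qe\}$ is negligible.

Let $g^\circ$ be the projection of $e_j$ onto $\mathcal P_k$ in $L^2(\hat\omega\,dP_0)$. Then $\|g^\circ\|=O_p(\epsilon_n)$. On this fold,
$$\|Qe-g^\circ\|\lesssim|P_{n,j}\{\hat\omega(e_j-g^\circ)\varphi\}|=O_p(\epsilon_n\sqrt{k/n}),$$
because the average is centered and $\zeta^2(\mathcal P_k)\lesssim k$. By (4),
$$P_{n,j}(DhQe)=P_{n,j}(Dhg^\circ)+O_p(\epsilon_nt_n^2)\|f\|.$$
The first term on the right is centered, and it is negligible by Lemma 1.

It remains to bound $L(h)=P_{n,j}\{h(2-\hat\omega)Q\xi\}$. Self-adjointness gives
$$L(h)=P_{n,j}(\hat\omega\xi z_h),\qquad z_h=Q\{h(2-\hat\omega)/\hat\omega\}.$$
By (4), uniformly over $h\in\mathcal P_k$,
$$P_{n,j}z_h^2\lesssim t_n^2\|h\|^2+P_{n,j}\{h^2(\omega-\hat\omega)^2\}.$$
Condition also on the covariates and treatments in the fold. Summing variances over a basis of $\mathcal P_{k'}$, for $k'\le k$, gives
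$$E\|L\|_{k'}^2\lesssim\{t_n^2+P_{n,j}(\omega-\hat\omega)^2\}\,k'/n.$$
Lemma 1, applied to $L\circ\Pi_k$, shows that $L(h)$ is negligible.

**The rate.** For either update, we have shown that
$$\|f\|_n^2\le O_p\{(\epsilon_n+t_n)k^{-\alpha}\}+O_p(\Lambda_n)\|f\|+o_p(1)(\delta_n\|f\|+\delta_n^2).$$
The stated bound follows from (5), since $k^{-\alpha}=o(\delta_n)$.

**Choice of $k$.** Let $k\asymp n^{1/(2\alpha+1)+x}$ and $x_0=1/(2\alpha+1)-b/\alpha$. The square-root term is $o(\delta_n)$ if $x>\max(x_0,0)$.

For the pooled update, $\Lambda_n=o(\delta_n)$ if $x<\min\{2b,2b',\alpha/(2\alpha+1)\}$. The inequality $x_0<2b$ is equivalent to $b>b_2$. When it holds, we also have
$$x_0<\frac{2\alpha}{(2\alpha+1)^2}<\frac\alpha{2\alpha+1},\qquad x_0<\frac{1/2-b}\alpha<2b'.$$
A suitable $x$ therefore exists, which proves (a).

For (b), take $k\asymp(n/\epsilon_n)^{1/(\alpha+1)}$. Since $b<b_2<\min\{1/4,\alpha/(2\alpha+3)\}$, both $n^{-b'}$ and $t_n$ are $O(\epsilon_n)$. The bound is then $O_p(\rho_n\sqrt{\log n})$.

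For the fold-wise update, it suffices that
$$x<\min\Big\{b+\frac\alpha{2\alpha+1},\ \frac{2\alpha}{2\alpha+1}\Big\}.$$
The second quantity always exceeds $x_0$, and the first does so exactly when $b>b_3$. This proves (c). ∎
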